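\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\nb}{nb}

\title{A Note on Real Over-Smoothing:\\ The Exact Threshold for Leaky ReLU Graph Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep graph convolutional networks with small weights lose Dirichlet energy
exponentially fast. This loss can be a mere change of scale, and Cai and Wang
\cite{cai} asked about the real effect, which is measured by the Rayleigh
quotient. We determine how far their theorem extends to this quantity. Fix any
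connected graph whose propagation matrix has second largest eigenvalue modulus
$\mu>0$. Use Leaky ReLU with slope $\alpha\in[0,1)$ and weight matrices of
condition number at most $\kappa$. We show that the Rayleigh quotient tends to
zero for all such weights and almost all inputs \emph{if and only if}
$\kappa\mu\le\alpha$. Beyond this threshold we construct, on every graph, a
weight-tied network that avoids the collapse on an open set of inputs. For ReLU
on unweighted graphs, an explicit $3\times3$ orthogonal matrix is enough.
\end{abstract}

\section{Introduction}

The Graph Convolutional Network (GCN) \cite{kipf} is a basic model for learning
on graphs. Each of its layers averages features over neighborhoods, mixes the
channels and applies a nonlinearity. Repeated averaging tends to make the nodes
look alike, an effect called over-smoothing \cite{li}. Oono and Suzuki
\cite{oono} proved an exponential bound on it for ReLU. Cai and Wang \cite{cai}
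gave a short proof based on the Dirichlet energy $E(X)$, and their proof also
covers Leaky ReLU.

Both activations are positively homogeneous. Shrinking the weights can therefore
drive the energy to zero without changing any prediction. Cai and Wang point out
that real smoothness is the Rayleigh quotient $E(X)/\|X\|^2$, and they leave its
behavior open. They also ask whether their assumption on the weight norms is too
strong. Scale-free collapse has since been proved for linear networks
\cite{digiovanni,roth,chen} and for nonlinear networks with nonnegative weights
\cite{zhang}. These results do not cover a nonlinear network with prescribed
weights of both signs.

This note finds the exact condition in that case. The norm of the weights is
irrelevant to the Rayleigh quotient, so we use its scale-free counterpart, the
condition number $\kappa$. Let $\mu$ be the second largest eigenvalue modulus of
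the propagation matrix and $\alpha<1$ the slope of the Leaky ReLU. We prove three
things.
\begin{itemize}
\item If $\kappa\mu\le\alpha$, the Rayleigh quotient tends to zero for almost
every input, for all widths and all choices of signs (Theorem~\ref{thm:below}).
The decay is exponential when the inequality is strict.

\item This condition cannot be relaxed on \emph{any} graph. If
$\kappa\mu>\alpha$, there is one matrix of condition number at most $\kappa$
which, used in every layer, keeps the Rayleigh quotient away from zero on an open
set of inputs (Theorem~\ref{thm:above}). The network has no bias, residual
connection or normalization, and its energy decays exponentially.

\item For ReLU no spectral gap is large enough, even with orthogonal weights. On
every connected unweighted graph that is not complete, three channels keep the
Rayleigh quotient at the order of the spectral gap at every other layer
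(Theorem~\ref{thm:relu}).
\end{itemize}
Section~\ref{sec:diff} compares these results and their proofs with earlier work.

\section{Notation}

Let $G$ be a connected undirected graph on $V=\{1,\dots,N\}$ with nonnegative
edge weights $w_{ij}$, adjacency matrix $A$ and degree matrix $D$. Put
$\tilde A=A+I$, $\tilde D=D+I=\mathrm{diag}(\tilde d_i)$,
$P=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$ and $\tilde\Delta=I-P$. Write
$\vol(S)=\sum_{i\in S}\tilde d_i$ and $\pi_i=\tilde d_i/\vol(V)$.

The matrix $P$ has the simple eigenvalue $1$, with unit eigenvector
$u=(\sqrt{\pi_i})_i$. Let $\mu<1$ be the largest modulus of its other
eigenvalues, and let $\lambda$ be the smallest nonzero eigenvalue of
$\tilde\Delta$. We assume $\mu>0$ throughout. For an unweighted graph this says
that $G$ is not complete.

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral
norm. For $X\in\R^{N\times C}$, let $\Pi X=uu^TX$ be the smooth part of $X$ and
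let $X^\perp=X-\Pi X$. The Dirichlet energy $E(X)=\tr(X^T\tilde\Delta X)$
satisfies
\begin{equation}\label{eq:equiv}
\lambda\|X^\perp\|^2\le E(X)\le2\|X^\perp\|^2 .
\end{equation}

Fix $\alpha\in[0,1)$ and let $\sigma(t)=\max(t,\alpha t)$ act entrywise. The case
$\alpha=0$ is ReLU. A GCN is the iteration
\[
X^{(l+1)}=\sigma\big(PX^{(l)}W_l\big),\qquad W_l\in\R^{C_l\times C_{l+1}},\quad l\ge0 .
\]
A nonzero matrix $W$ has \emph{condition number at most $\kappa$} if
$\|yW\|\ge\kappa^{-1}\|W\|_2\|y\|$ for all row vectors $y$. Orthogonal matrices
have condition number $1$. We set
\[
\beta=\alpha/\kappa ,
\]
so the threshold is $\mu=\beta$.

We use the following result of Cai and Wang.\footnote{They write $(1-\lambda)^2$
in place of $\mu^2$. The two agree unless a negative eigenvalue of $P$ has
modulus larger than $|1-\lambda|$. In that case their spectral expansion gives
the constant $\mu^2$.}

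\begin{lemma}[{\cite[Lemmas 3.1--3.3]{cai}}]\label{lem:cw}
$E(PX)\le\mu^2E(X)$, $\;E(XW)\le\|W\|_2^2E(X)$ and $E(\sigma(X))\le E(X)$.
\end{lemma}

\section{Main Result}

Lemma~\ref{lem:cw} controls the numerator of the Rayleigh quotient. What is
missing is a lower bound on the denominator. The activation can cancel the smooth
part of a signal, so that part cannot be followed on its own. We follow an
indefinite quadratic form instead.

\begin{definition}
The Rayleigh quotient of $X\ne0$ is $R(X)=E(X)/\|X\|^2$. An input $X^{(0)}$
\emph{collapses} if all $X^{(l)}$ are nonzero and $R(X^{(l)})\to0$. We also put
\[
Q(X)=\|\Pi X\|^2-\alpha\|X^\perp\|^2 .
\]
\end{definition}

Multiplying $W_l$ by a positive number changes no Rayleigh quotient, so we always
normalize $\|W_l\|_2=1$. We treat the linear part of a layer first and the
activation second.

\begin{lemma}\label{lem:lin}
Let $\mu\le\beta$, and let $W$ have norm $1$ and condition number at most
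$\kappa$. Then $Z=PUW$ satisfies
$\alpha^2\|\Pi Z\|^2-\alpha\|Z^\perp\|^2\ge\beta^2Q(U)$.
\end{lemma}

\begin{proof}
We have $\Pi Z=(\Pi U)W$ and $Z^\perp=PU^\perp W$. Hence
$\alpha\|\Pi Z\|\ge\beta\|\Pi U\|$ and
$\|Z^\perp\|\le\mu\|U^\perp\|\le\beta\|U^\perp\|$.
\end{proof}

\begin{lemma}\label{lem:act}
Let $0<\alpha<1$ and
$\gamma=\frac12(1-\alpha^2)/(\pi_{\min}^{-1}+\alpha^{-1})$.
\begin{enumerate}
\item[(a)] If $Z=Z_1-Z_2$ and $Y=\sigma(Z_1)-\sigma(Z_2)$, then
$Q(Y)\ge\alpha^2\|\Pi Z\|^2-\alpha\|Z^\perp\|^2$.
\item[(b)] If $Y=\sigma(Z)$, then
$Q(Y)\ge\alpha^2\|\Pi Z\|^2-\alpha\|Z^\perp\|^2+\gamma E(Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding both sides shows that, in any inner product space,
\begin{align*}
(1-\alpha)\big(\|y\|^2-\alpha^2\|z\|^2\big)
 &=(1+\alpha)\|y-\alpha z\|^2-2\alpha\langle y-z,\,y-\alpha z\rangle,\\
(1-\alpha)\big(\alpha\|z\|^2-\alpha\|y\|^2\big)
 &=\alpha(1+\alpha)\|y-z\|^2-2\alpha\langle y-z,\,y-\alpha z\rangle .
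\end{align*}
Apply the first identity to $(\Pi Y,\Pi Z)$ and the second to
$(Y^\perp,Z^\perp)$, and add them. With
$\delta=Q(Y)-\alpha^2\|\Pi Z\|^2+\alpha\|Z^\perp\|^2$ we get
\begin{equation}\label{eq:id}
(1-\alpha)\delta=(1+\alpha)\Big(\|\Pi(Y-\alpha Z)\|^2+\alpha\|(Y-Z)^\perp\|^2\Big)
-2\alpha\langle Y-Z,\,Y-\alpha Z\rangle .
\end{equation}
In (a), each entry of $Y$ lies between the corresponding entries of $\alpha Z$
and $Z$. The last inner product is therefore at most $0$, and $\delta\ge0$.

In (b), split $Z=Z_+-Z_-$ into positive and negative parts. Then
$Y-\alpha Z=(1-\alpha)Z_+$ and $Y-Z=(1-\alpha)Z_-$, so \eqref{eq:id} becomes
\[
\delta=(1-\alpha^2)\big(\|\Pi Z_+\|^2+\alpha\|Z_-^\perp\|^2\big).
\]
A nonnegative vector $z$ has $u^Tz\ge\sqrt{\pi_{\min}}\,\|z\|$. Thus
$\|Z^\perp\|\le\pi_{\min}^{-1/2}\|\Pi Z_+\|+\|Z_-^\perp\|$, and the
Cauchy--Schwarz inequality gives $\delta\ge2\gamma\|Z^\perp\|^2$. Finally,
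$2\|Z^\perp\|^2\ge E(Z)\ge E(Y)$.
\end{proof}

Together with Lemma~\ref{lem:cw}, these two lemmas settle one side of the
threshold.

\begin{theorem}\label{thm:below}
Suppose that every $W_l$ has condition number at most $\kappa$ and that
$\kappa\mu\le\alpha$. Then every input outside a closed set $\mathcal X$ of
measure zero collapses, and satisfies
\[
R(X^{(l)})=O\Big(\min\big\{(\kappa\mu/\alpha)^{2l},\;1/l\big\}\Big).
\]
On $\mathcal X$, the smooth part $\Pi X$ is a $\sqrt\alpha$-Lipschitz function of
$X^\perp$.
\end{theorem}

\begin{proof}
Note that $\alpha>0$ because $\mu>0$. Put $q_l=\beta^{-2l}Q(X^{(l)})$ and
$e_l=\beta^{-2l}E(X^{(l)})$. Lemmas~\ref{lem:cw}, \ref{lem:lin} and
\ref{lem:act}(b) give
\[
e_{l+1}\le(\mu/\beta)^2e_l\le e_l,\qquad q_{l+1}\ge q_l+\gamma e_{l+1}.
\]
Let $\mathcal X$ be the closed set of inputs with $q_l\le0$ for all $l$. For any
other input, $q_m>0$ for some $m$. For $l>m$ we then have
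$q_l\ge q_m+\gamma(l-m)e_l$. Since $\|X\|^2\ge Q(X)$,
\[
R(X^{(l)})\le\frac{e_l}{q_l}
\le\min\Big\{\frac{(\mu/\beta)^{2l}e_0}{q_m},\;\frac1{\gamma(l-m)}\Big\}.
\]

Now take an input in $\mathcal X$. Then $\gamma\sum_{l\ge1}e_l\le-q_0$, so
$e_l\to0$. By $q_l\le0$ and \eqref{eq:equiv},
\[
\beta^{-2l}\|X^{(l)}\|^2\le(1+\alpha)\,e_l/\lambda\longrightarrow0 .
\]
For any two inputs, Lemmas~\ref{lem:lin} and \ref{lem:act}(a) show that the
difference $U^{(l)}$ of their trajectories satisfies
\begin{equation}\label{eq:sep}
\|U^{(l)}\|^2\ge Q(U^{(l)})\ge\beta^{2l}Q(U^{(0)}).
\end{equation}
If both inputs lie in $\mathcal X$, the left side is $o(\beta^{2l})$. Hence
$Q(U^{(0)})\le0$, which is the Lipschitz bound. In particular $\mathcal X$ meets
each affine space $\{X+um:m\in\R^{1\times C_0}\}$ at most once. By Fubini's
theorem it has measure zero.
\end{proof}

The constant in the $O(\cdot)$ depends on the input. The next bound is uniform in
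the weights.

\begin{corollary}
Under the same assumptions, let $X^{(0)}$ have independent standard Gaussian
entries. Then $\Pr[R(X^{(l)})\ge t]\le\sqrt{NC_0/t}\;(\kappa\mu/\alpha)^l$ for all
$l\ge0$ and $t>0$.
\end{corollary}

\begin{proof}
Write $X^{(0)}=um+F$ with $\Pi F=0$. The row vector $m$ is standard Gaussian and
independent of $F$. Fix $F$. On the event in question,
$\|X^{(l)}\|\le\mu^l\sqrt{E(F)/t}$. By \eqref{eq:sep}, the vectors $m$ for which
this holds form a set of diameter at most $2(\mu/\beta)^l\sqrt{E(F)/t}$. The
Gaussian measure of a set is at most its diameter divided by $\sqrt{2\pi}$.
Average over $F$, using $\mathbb E\,E(F)=C_0\tr\tilde\Delta\le NC_0$.
\end{proof}

We turn to the other side, $\mu>\beta$. A positive channel with weight $1$ stores
a pattern and loses only a factor $\mu$ of its contrast per layer. Errors along
$u$ do not fade at all, so the pattern must be restored by thresholding from time
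to time. An injective matrix cannot discard what thresholding leaves over, but it
can move it into negative channels with weight $1/\kappa$. There the leftover
shrinks by a factor $\beta$ per layer. Since $\beta<\mu$, these channels empty
faster than the pattern fades, and they can be used again.

It is convenient to work with $Y=\tilde D^{-1/2}X$, whose rows we call $y_i$. By
homogeneity a layer becomes $Y\mapsto\sigma(MYW)$, where
$M=\tilde D^{-1}\tilde A$. The matrix $M$ is row-stochastic, is self-adjoint on
$L^2(\pi)$ and has the same eigenvalues as $P$. In these coordinates
\begin{equation}\label{eq:rw}
E(X)=\sum_{i<j}w_{ij}\|y_i-y_j\|^2,\qquad\|X\|^2=\sum_i\tilde d_i\|y_i\|^2 .
\end{equation}
Put $|Y|=\max_i\|y_i\|$. The maps $M$ and $\sigma$, and multiplication by any $W$
with $\|W\|_2\le1$, are all $1$-Lipschitz for $|\cdot|$. Let $\Gamma$ be the
orthogonal projection in $L^2(\pi)$ onto the sum of the eigenspaces of $M$ for
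$\mu$ and $-\mu$. The first step is to choose the pattern.

\begin{lemma}\label{lem:cut}
There is a nonempty proper subset $S\subset V$ such that $v=\Gamma\one_S$ is
positive on $S$ and nonpositive outside $S$.
\end{lemma}

\begin{proof}
Among the sets maximizing $\|\Gamma\one_S\|_\pi^2$, take one of smallest size. The
maximum is positive and $\Gamma\one=0$, so $S\ne\emptyset,V$. Adding a node
$i\notin S$ changes the objective by $2\pi_iv_i+\|\Gamma\one_{\{i\}}\|_\pi^2\le0$,
so $v_i\le0$. Removing a node $i\in S$ changes it by
$-2\pi_iv_i+\|\Gamma\one_{\{i\}}\|_\pi^2<0$, so $v_i>0$.
\end{proof}

Fix this $S$ and let $\nu=\min_{i\in S}v_i>0$. For a large even integer $T$, put
$\eta=\nu\mu^T/8$. We call $Y\in\R^{N\times2}$ \emph{valid with amplitude $a>0$}
if $MY=a\,(x,b)$ for columns $x,b$ with
\[
|x-M^T\one_S|<\eta,\qquad|b-\one|<\eta/4 .
\]
Here and below, $M^T$ is the $T$-th power of $M$. The next lemma restores a valid
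signal in two layers, using five nearly empty channels.

\begin{lemma}\label{lem:restore}
There is $c\in(0,1)$ such that for every large even $T$ there are orthogonal
matrices $O_1,O_2\in\R^{7\times7}$ with the following property. Put
$\rho=c^2\mu^T/2$. Let $Y$ be valid with amplitude $a$, and let
$B\in\R^{N\times5}$ satisfy $|B|\le\eta\rho a/8$. Apply two layers with weights
$O_1,O_2$ to $(Y,B)$, and split the result in the same way as $(Y',B')$. Then:
\begin{enumerate}
\item[(a)] $B'\le0$ entrywise and $|B'|\le3a$;
\item[(b)] $T-2$ further layers with weight $I_2$ turn $Y'$ into a valid signal
with amplitude $a'\ge\rho a$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}. It remains to recycle the five channels, and
this gives the main theorem.

\begin{theorem}\label{thm:above}
Let $G$ be any connected graph, and let $\alpha\in[0,1)$ and $\kappa\ge1$ satisfy
$\kappa\mu>\alpha$. There are a square matrix $W$, with all singular values in
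$\{1,1/\kappa\}$, and a nonempty open set of inputs on which the GCN with $W_l=W$
for all $l$ satisfies
\[
\liminf_{l\to\infty}R(X^{(l)})>0 .
\]
If the weights may be periodic in $l$, then width $2+5k$ suffices for any integer
$k\ge1$ with $(\alpha/\kappa)^k<\mu^{k+2}$.
\end{theorem}

\begin{proof}
Such a $k$ exists because $\beta<\mu$. The number $\eta\rho^{k+1}$ is a constant
multiple of $\mu^{(k+2)T}$. We can therefore fix a large even $T$ for which
Lemma~\ref{lem:restore} applies and
\begin{equation}\label{eq:T}
3\beta^{kT-2}<\eta\rho^{k+1}/8 .
\end{equation}
We also take $T$ so large that $(M^T\one_S)_i-(M^T\one_S)_j\ge3\eta$ for all
$i\in S$ and $j\notin S$. This is possible because that difference is
$\mu^T(v_i-v_j+o(1))$.

\emph{The periodic network.} The state is $(Y,B_0,\dots,B_{k-1})$, where $Y$ has
two channels and each block $B_j$ has five. A round consists of $T$ layers.
\begin{itemize}
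\item The first two layers use $O_1,O_2$ on $(Y,B_0)$ and $\kappa^{-1}I$ on the
other blocks.
\item The remaining layers use $I_2$ on $Y$ and $\kappa^{-1}I$ on all blocks.
\item The last layer also moves each block from position $j$ to position
$j-1\bmod k$.
\end{itemize}
All singular values are $1$ or $1/\kappa$. A block with weight $\kappa^{-1}I$
evolves by the map $\mathcal C(B)=\sigma(MB/\kappa)$. If $B\le0$, then
$\mathcal C(B)=\beta MB\le0$.

\emph{An invariant open set.} Let $\mathcal U$ be the set of states such that, for
some $a>0$, the signal $Y$ is valid with amplitude $a$ and
\[
|\mathcal C^{jT}(B_j)|<\eta\rho^{j+1}a/8\qquad(0\le j<k).
\]
This set is open. It contains the state with $Y=M^{T-1}(\one_S,\one)$ and all
blocks zero.

Run one round from a state in $\mathcal U$. By Lemma~\ref{lem:restore}(b), the
new signal is valid with amplitude $a'\ge\rho a$. For $j\ge1$, the new block in
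position $j-1$ is $\mathcal C^T(B_j)$. It meets its condition because
$\rho^{j+1}a\le\rho^ja'$. The new block in position $k-1$ is
$\mathcal C^{T-2}(B')$. By Lemma~\ref{lem:restore}(a) and \eqref{eq:T},
\[
|\mathcal C^{kT-2}(B')|\le3\beta^{kT-2}a<\eta\rho^ka'/8 .
\]
So a round maps $\mathcal U$ into itself.

\emph{The Rayleigh quotient.} Start in $\mathcal U$, and let $a_r$ be the amplitude
at the start of round $r\ge0$, so that $a_{r+1}\ge\rho a_r$. In this paragraph,
constants may depend on everything except $r$. For $r\ge k$, each block was last
written in one of the previous $k$ rounds, so $|B_j|\le3\rho^{-k}a_r$. Also
$|MY|\le2a_r$. Hence every embedding computed in round $r$ has norm $O(a_r)$.

At the start of round $r+1$, two entries of the first column of $MY$ differ by at
least $\eta a_{r+1}$. Since $G$ is connected, \eqref{eq:rw} shows that $MY$ has
energy $\Omega(a_{r+1}^2)$. By Lemma~\ref{lem:cw}, neither $M$ nor a layer
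increases the energy. So every embedding computed in round $r$ has energy
$\Omega(a_{r+1}^2)$, which is $\Omega(a_r^2)$. This proves
$\liminf R(X^{(l)})>0$.

\emph{Tying the weights.} Let $W_0,\dots,W_{T-1}$ be the weights of one round. Let
$W$ be the block matrix with $W_j$ in position $(j,j+1\bmod T)$ and zeros
elsewhere. Its singular values are those of the $W_j$. The GCN with weight $W$
runs $T$ independent copies of the periodic network, and copy $j$ starts with
$W_j$. Give copy $j$ an input that the layers $W_j,\dots,W_{T-1}$ send into
$\mathcal U$. These inputs form an open set. It is nonempty because it contains
the image of $\mathcal U$ under the first $j$ layers. The Rayleigh quotient of the
whole embedding is a weighted average of those of the copies, which finishes the
proof.
\end{proof}

\begin{corollary}
Fix $G$, $\alpha\in[0,1)$ and $\kappa\ge1$. Almost every input collapses, for
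every sequence of weights of condition number at most $\kappa$, if and only if
$\kappa\mu\le\alpha$. For orthogonal weights the condition is $\mu\le\alpha$.
\end{corollary}

\emph{Remark:} The networks of Theorem~\ref{thm:above} have $\|W\|_2=1$. They
satisfy the hypothesis of \cite{cai}, and their energy is at most
$\mu^{2l}E(X^{(0)})$.

\emph{Remark:} The threshold is discontinuous at $\alpha=1$. In a linear network
$X^{(l)}=P^lX^{(0)}V_l$, where $V_l=W_0\cdots W_{l-1}$. By the Borel--Cantelli
lemma, almost every input has $\|u^TX^{(0)}V_l\|\ge l^{-2}\|V_l\|_2$ for all large
$l$. So almost every input collapses, whatever $\kappa$ is. By
Theorem~\ref{thm:above}, this fails for every slope $\alpha<1$ once
$\kappa\ge1/\mu$. An arbitrarily weak nonlinearity changes the answer.

\section{Key Differences}\label{sec:diff}

The bounds of \cite{oono,cai}, and their counterpart for attention \cite{wu},
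concern an unnormalized distance to the smooth signals. For that distance ReLU
and Leaky ReLU obey the same bound. After normalization the slope determines the
threshold.

The closest positive results are those for linear networks
\cite{digiovanni,roth,chen} and the theorem of Zhang et al.\ \cite{zhang}. The
latter proves rank collapse for nonlinear networks with nonnegative weights,
using nonlinear Perron--Frobenius theory. Signed weights do not preserve the
positive cone, and Theorem~\ref{thm:below} uses the cone $\{Q\ge0\}$ in its place.
Invariant quadratic cones for slope-restricted nonlinearities are a known tool in
dynamics and control \cite{smith,miranda}. Our contribution on this side is the
particular form $Q$, which matches the energy bound with no loss, and the
treatment of the critical case.

In the other direction, Wang et al.\ \cite{wang} show that a single ReLU or Leaky
ReLU can raise or lower normalized smoothness. Epping et al.\ \cite{epping} find
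a phase without over-smoothing in random networks of infinite width. Residual
connections, normalization and reaction terms can also prevent collapse
\cite{scholkemper,chen,zhu}. Theorem~\ref{thm:above} keeps the plain
architecture and finite width, and it holds for all depths on an open set of
inputs. The last point is essential, since special non-collapsing inputs exist
even for linear networks. We know of no earlier necessary and sufficient
condition for the collapse of the Rayleigh quotient in a nonlinear GCN of finite
width.

The construction borrows three ideas. Recycling a work space by letting a
contraction cool it is the principle of the quantum refrigerator of Ben-Or,
Gottesman and Hassidim \cite{benor}. Embedding a contraction in an orthogonal
matrix is Halmos' dilation \cite{halmos}. Lemma~\ref{lem:cut} is the usual energy
argument for stable states of threshold networks \cite{hopfield}.

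\section{An Explicit Example}

The limit in Theorem~\ref{thm:above} can be very small. For ReLU a simpler network
gives a large limit. In this section $\alpha=0$, and $G$ is unweighted, connected
and not complete. For $K\ge2\max_i\tilde d_i$ and $n=\sqrt{2K^2+1}$, the matrix
\[
W_K=\begin{pmatrix}
-1/\sqrt2&0&-1/\sqrt2\\
K/n&1/n&-K/n\\
1/(\sqrt2\,n)&-\sqrt2\,K/n&-1/(\sqrt2\,n)
\end{pmatrix}
\]
is orthogonal. Write $\nb(S)$ for a set $S$ together with its neighbors, and
$\mathrm{cut}(S)$ for the number of edges leaving $S$. Take any nonempty $S$ with
$\nb(S)\ne V$. Such a set exists because $G$ is not complete. Put
$S_1=V\setminus\nb(S)$ and $S_0=V\setminus\nb(S_1)$. Then $S\subseteq S_0$ and
$\nb(S_0)=\nb(S)$. So $S_0$ and $S_1$ are nonempty and disjoint, and
$S_{1-j}=V\setminus\nb(S_j)$ for $j=0,1$.

\begin{theorem}\label{thm:relu}
Use the weight $W_K$ in every layer. For all inputs in a neighborhood of
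$\tilde D^{1/2}(K\one_S,\one,0)$ and for $j=0,1$,
\[
\lim_{l\to\infty}R(X^{(2l+j)})=\frac{K^2\,\mathrm{cut}(S_j)}{K^2\vol(S_j)+\vol(V)}>0 .
\]
If also $K^2\ge\vol(V)$, one of the two limits is at least $\lambda/3$.
\end{theorem}

\begin{proof}
We use the coordinates $Y$. For $\xi,b\ge0$, a layer maps $(K\xi,b,0)$ to
$n^{-1}(K\xi',Mb,0)$, where
\[
\xi'=\sigma\big(Mb-(n/\sqrt2)M\xi\big)\qquad\text{and}\qquad n/\sqrt2>K .
\]
Rescale the given input to $\frac32(K\one_S,\one,0)$. The first channel has
strictly negative pre-activations on $\nb(S)$, and the third has them everywhere.
So every nearby input gives $Y^{(1)}=n^{-1}(K\xi,b,0)$, where $1<b<2$ entrywise,
$\xi>1$ on $S_1$ and $\xi=0$ elsewhere.

Suppose these conditions on $\xi$ and $b$ hold with $S_j$ in place of $S_1$. On
$\nb(S_j)$ we have $KM\xi>2>Mb$, and on $S_{1-j}$ we have $M\xi=0$. Hence $\xi'$
equals $Mb$ on $S_{1-j}$ and vanishes elsewhere, so the conditions hold again with
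$S_{1-j}$. The vectors $M^lb$ converge to a positive constant vector. Therefore
$n^{2l+j}Y^{(2l+j)}$ converges to a positive multiple of $(K\one_{S_j},\one,0)$,
and \eqref{eq:rw} gives the limits.

One of the two sets has $\vol(S_j)\le\vol(V)/2$. For this set, \eqref{eq:equiv}
gives $\mathrm{cut}(S_j)\ge\lambda\vol(S_j)/2$. Since $\vol(S_j)\ge2$, the limit is
at least $\mathrm{cut}(S_j)/(\vol(S_j)+1)\ge\lambda/3$.
\end{proof}

\emph{Remark:} The limiting embedding remembers $\nb(S)$. A graph of maximum
degree $d$ has at least $N/(d^2+1)$ nodes at pairwise distance at least $3$. Their
nonempty proper subsets give at least $2^{N/(d^2+1)}-2$ different limits along the
odd layers, each reached from an open set of inputs.

\section{Conclusion}

On every connected graph, the theorem of Cai and Wang extends from the Dirichlet
energy to the Rayleigh quotient exactly when $\kappa\mu\le\alpha$. Beyond that
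point a plain GCN can erase its errors faster than averaging erases its signal.

Three questions remain open. 1) Our layers have one activation each, while
\cite{cai} also allows a multilayer perceptron between two averaging steps. We do
not know the threshold for such layers when $\alpha>0$. 2) The width in
Theorem~\ref{thm:above} grows without bound as $\kappa\mu$ decreases to
$\alpha>0$. We have not shown that this is necessary. 3) The open sets we
construct can be small, and we make no claim that training finds such weights.

\appendix

\section{Missing Proof}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:restore}]
Asymptotic notation refers to even $T\to\infty$. It is uniform over nodes and
valid signals, with constants depending only on $G$ and $\alpha$. Products of
columns are entrywise. We first take $B=0$.

\emph{Thresholding.} Let $p=\sum_{i\in S}\pi_i$. The spectral theorem gives
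\[
M^T\one_S=p\one+\mu^T(v+o(1)).
\]
Write $MY=a(x,b)$. Every row of $(x,b)$ is $(p,1)+O(\mu^T)$. Put $z=x-pb$ and
$\omega=\mu^Tb$. By validity,
\[
|z-\mu^Tv|\le\tfrac54\eta+o(\mu^T)=\big(\tfrac5{32}\nu+o(1)\big)\mu^T,
\qquad\omega_i=(1+o(1))\mu^T .
\]
For large $T$ it follows that $z_i\ge2\nu\omega_i/3$ on $S$ and
$z_i\le\nu\omega_i/3$ outside $S$. Define $\Phi\in\R^{2\times3}$ by the linear
formula
\[
(x,b)\Phi=\big(z-\nu\omega/3,\;z-2\nu\omega/3,\;\omega\big),
\]
and let $h=(h_1,h_2,h_3)=\sigma((x,b)\Phi)$. Then $|h|=O(\mu^T)$ and $h_3=\omega$.
The difference $h_1-h_2$ equals $\nu\omega/3$ on $S$ and $\alpha\nu\omega/3$
outside $S$. Hence
\[
h\Psi:=\Big(\frac{3\nu^{-1}(h_1-h_2)-\alpha h_3}{1-\alpha},\;h_3\Big)
=\mu^T(b\one_S,\,b).
\]
The matrix $\Psi\in\R^{3\times2}$ does not depend on $T$, and $\|\Phi\|_2$ is
bounded in $T$. Fix $c\in(0,1)$ with $c\|\Psi\|_2\le1$ and $c\|\Phi\|_2\le1/2$ for
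all $T$.

\emph{The first layer.} Choose $J\in\R^{2\times2}$ with
$JJ^{\top}=I-c^2\Phi\Phi^{\top}$. After multiplying $J$ on the right by an
orthogonal matrix, we may assume $(p,1)J=(g,g)$ with $g>0$. Then $2g^2\ge3/4$, so
$g>1/2$. The map
\[
y\mapsto(c\,y\Phi,\;yJ,\;0,\;0)
\]
is a linear isometry from $\R^2$ into $\R^7$. Let $O_1$ be an orthogonal matrix
that acts in this way on the first two coordinates. The first layer sends $(Y,0)$
to $a(ch,q,0,0)$, where every row of $q$ is $(g,g)+O(\mu^T)$.

\emph{The second layer.} Choose $J'\in\R^{3\times3}$ with
$J'J'^{\top}=I-c^2\Psi\Psi^{\top}$. Choose an orthogonal $O'\in\R^{5\times5}$ that
sends $(0,0,0,1,1)$ to $-\sqrt{2/5}\,(1,1,1,1,1)$. The map
\[
(y,y')\mapsto\big(c\,y\Psi,\;(yJ',y')O'\big),\qquad y\in\R^3,\ y'\in\R^2,
\]
is a linear isometry from $\R^5$ into $\R^7$. Let $O_2$ be an orthogonal matrix
that acts in this way on the first five coordinates. Since $M$ averages rows, every
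pre-activation in the last five channels equals
\begin{equation}\label{eq:neg}
a\big(-g\sqrt{2/5}+O(\mu^T)\big)\le-a/4 .
\end{equation}
The first two channels have the nonnegative pre-activation
$c^2\mu^Ta\,M(b\one_S,b)$. This matrix is therefore $Y'$.

\emph{Storage.} The activation does not change a nonnegative signal. After $T-2$
layers with weight $I_2$ we thus obtain $Y''$ with
$MY''=c^2\mu^Ta\,M^T(b\one_S,b)$. Put
\[
\bar b=\sum_i\pi_ib_i,\qquad a'=c^2\mu^Ta\bar b\ge\rho a,\qquad f=b/\bar b-\one .
\]
Then $\sum_i\pi_if_i=0$ and $|f|\le(\eta/2)/(1-\eta/4)\le2\eta/3$. Writing
$MY''=a'(x'',b'')$, we have for large $T$
\begin{equation}\label{eq:slack}
|x''-M^T\one_S|=|M^T(f\one_S)|\le2\eta/3,\qquad
|b''-\one|=|M^Tf|=O(\mu^T)\,\eta<\eta/8 .
\end{equation}

\emph{General $B$.} All the maps involved are $1$-Lipschitz for $|\cdot|$.
Replacing $0$ by $B$ therefore moves every later pre-activation and embedding by at
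most $|B|\le\eta\rho a/8$. This is less than $a/4$, so \eqref{eq:neg} still gives
$B'\le0$. Also $|B'|\le|MY|+|B|\le3a$, which proves (a). Keeping the same $a'$, we
have $|B|\le\eta a'/8$. The two errors in \eqref{eq:slack} grow by at most
$\eta/8$, so they stay below $\eta$ and $\eta/4$. This proves (b).
\end{proof}

\end{document}
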